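\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vt}{\vartheta}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\title{\bf Efficient Estimation of the Transformed Central Quantile Subspace without Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} A conditional quantile may depend on only a few linear combinations of monotonically transformed predictors. The existing $\sqrt n$-consistency theorem for the span of these combinations assumes that the transformations make the predictors Gaussian. We remove this assumption and learn the transformations from the response. We first determine which subspaces are identified for every link function without flat regions: the lines, and those whose nonzero vectors all have at least three nonzero entries. We then show that, under smoothness conditions, the subspace can be estimated at the $\sqrt n$ rate whenever the model is identified. The estimator finds the dimension, recovers all directions, and is asymptotically normal and semiparametrically efficient. The smoothness required does not depend on the number of predictors, and the error distribution may depend on all of them, even discontinuously.

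\section{Introduction}

Quantile regression (Koenker and Bassett 1978) studies the $\tau$th conditional quantile $q(x)=Q_\tau(Y|X=x)$ of a response $Y$ given $p$ predictors $X$. It is fitted to i.i.d.\ observations $\{Y_i,X_i\}_{i=1}^n$ through the loss $\rho_\tau(t)=t\psi_\tau(t)$, where $\psi_\tau(t)=\tau-I(t<0)$.

Nonparametric estimates of $q$ deteriorate quickly with $p$, so one looks for a few linear combinations of $X$ that determine $q$. Their span is the $\tau$th central quantile subspace ($\tau$-CQS). Methods for this problem are given by Kong and Xia (2014), Christou (2019a) and Lee and Hilafu (2022), and its efficiency theory by Luo et al.\ (2014). Christou et al.\ (2021) consider fully nonlinear reductions.

Following Wang et al.\ (2014), Christou (2019b) studied the intermediate model
\begin{equation}\label{model}
q(x)=f\{T^\top g(x)\},\qquad g(x)=(g_1(x_1),\dots,g_p(x_p))^\top,
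\end{equation}
where $f$ is an unknown link, $T$ is a $p\times d$ matrix and the $g_j$ are increasing. Her main result, Theorem 3.3, asserts $\sqrt n$-consistent estimation of the column space $\cS(T)$ when $g(X)$ is Gaussian. Under that assumption, also used by Mai and Zou (2015), $g$ is determined by the margins of $X$ and has no connection with $Y$. If $X$ is already Gaussian, for example, no transformation takes place.

Much less is known when $g$ is unrestricted. For $d=1$, (\ref{model}) is an additive model with unknown link; see Horowitz (2001), Lin et al.\ (2018) and, in particular, Horowitz and Mammen (2007), who obtain optimal rates for the components under a monotone link, also for quantiles. For general $d$, Wang et al.\ (2014, Section 4) fit $g$ by monotone splines in a mean model, and Wang and Zhu (2018) use data-driven transformations to reduce the whole conditional distribution. We know of no identification criterion, $\sqrt n$ rate or efficiency result for (\ref{model}) with $d\ge2$ and unknown $g$.

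This paper supplies all three. Section \ref{sec2} treats identification. Section \ref{sec3} gives the estimator and the main result, Theorem \ref{main}. Section \ref{sec4} contains examples, and Section \ref{sec5} discusses limitations. Assumptions and proofs are in the appendices.

\section{The Transformed $\tau$th Central Quantile Subspace}\label{sec2}

We take $X$ to lie in a compact box, written as $\mathcal X=[0,1]^p$. If the support is larger, we keep the observations in a fixed box, which leaves $q$ unchanged there. Let $e_1,\dots,e_p$ be the coordinate vectors and $\R^I=\operatorname{span}\{e_j:j\in I\}$.

Call $g$ \textit{admissible} if each $g_j$ is $C^1$, nondecreasing and nonconstant, and $q=G\circ g$ for a $C^1$ function $G$ on the box $\Omega=g(\mathcal X)$. Since $\Omega$ is convex, $G(z)$ is a function of $T^\top z$ exactly when all its gradients lie in $\cS(T)$. Hence the transformed $\tau$-CQS with respect to $g$ is
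\[
\cS_g=\operatorname{span}\{\nabla G(z):z\in\Omega\}.
\]
Finitely many gradients span this space, so restriction to a large enough box loses no direction.

Fix $g$, and write $\cS=\cS_g$ and $d=\dim\cS$. The predictors fall into three groups:
\[
J_0=\{j:e_j\perp\cS\},\qquad J_1=\{j:e_j\in\cS\},\qquad J=\{1,\dots,p\}\setminus(J_0\cup J_1).
\]
Those in $J_0$ are inactive, and for $j\in J_1$ the link absorbs $g_j$. As Wang et al.\ (2014) observed in an example, such transformations cannot be recovered. We say that the model is \textit{identified} if this, together with location and scale, is the only ambiguity. That is, every admissible $\tilde g$ with $\dim\cS_{\tilde g}\le d$ satisfies
\begin{equation}\label{ident}
\tilde g_j'=c_jg_j'\quad(j\in J),\qquad \diag(c)\,\cS_{\tilde g}=\cS,
\end{equation}
for constants $c_j>0$, with $c_j=1$ for $j\notin J$. If this fails, the law of the data does not single out the given reduction as the minimal one.

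\begin{thm}\label{thmid}
\textnormal{(a)} Let Assumptions A3 and A4 of Appendix A hold. If $d=1$, or if every nonzero vector of $\cS$ has at least three nonzero entries, then the model is identified.

\textnormal{(b)} Let $\cS$ be any subspace of dimension $d\ge2$ that contains a nonzero vector with at most two nonzero entries. For every $g$ as in A3 there is a link for which A3 and A4 hold and $\cS_g=\cS$, but the model is not identified.
\end{thm}

\pf See Appendix \ref{pfid}.

\medskip
Almost every $d$-dimensional subspace of $\R^I$ meets the condition in (a) when $|I|\ge d+2$. For the subspaces in (b), identification depends on the link. Theorem \ref{main} covers the identified cases among these too.

\section{Estimation with Unknown Transformations}\label{sec3}

Our target is the orthogonal projection $\Theta$ onto the transformed $\tau$-CQS when, as in Christou (2019b), each $g_j(X_j)$ is scaled to unit variance. For a triple $\vt=(f_\vt,T_\vt,g_\vt)$, put $q_\vt=f_\vt(T_\vt^\top g_\vt)$. For a law $P'$, let $\Theta(\vt,P')$ be the projection onto $\diag(\sigma)\cS(T_\vt)$, where $\sigma_j$ is the standard deviation of $g_{\vt j}(X_j)$ under $P'$. Then $\Theta$ is the value at the true triple and the true law $P$.

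Fix an integer $s\ge3$ and a bound $R$; the norms below are defined in Appendix A. A \textit{type} $\mathsf t=(k,I_1,I)$ consists of an integer $1\le k<s$ and two disjoint sets of predictors. Let $\cV_{\mathsf t}$ be the set of triples such that:
\begin{itemize}
\item $T_\vt$ has $k$ orthonormal columns, $\R^{I_1}\subset\cS(T_\vt)\subset\R^{I_1\cup I}$, and $\|f_\vt\|_s\le R$;
\item for $j\in I$, $g_{\vt j}$ is nondecreasing, $\int g_{\vt j}=0$, $\int g_{\vt j}^2=1$ and $\|g_{\vt j}\|_s\le R$;
\item for $j\notin I$, $g_{\vt j}(x_j)=\sqrt{12}\,(x_j-1/2)$.
\end{itemize}
For each nonempty $\cV_{\mathsf t}$, fix a finite subset, called its \textit{net}, whose functions $q_\vt$ approximate all those of $\cV_{\mathsf t}$ uniformly within $1/n$.

In an identified model we may standardize the true $g_j$, $j\in J$, and absorb the other transformations into $f$. The true triple then belongs to $\cV=\cV_{(d,J_1,J)}$ for large $R$. We use this form of it, and we assume that $R$ strictly exceeds its norms.

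\noindent\hrulefill

\noindent\textbf{Algorithm 1:} Let $\PP_n$ be the empirical measure, and let $\PP_1,\PP_2,\PP_3$ be those of three equal folds. Put $m=\lceil n^{1/(2s-1)}\rceil$, $b=n^{-1/6}$, $M=\log n$ and $\delta=n^{-1/2}/\log n$.
\begin{enumerate}
\item Let $L_{\mathsf t}$ be the minimum of $\PP_n\rho_\tau(Y-q_\vt)$ over the net of $\cV_{\mathsf t}$. Among the types with $L_{\mathsf t}\le\min_{\mathsf t'}L_{\mathsf t'}+n^{-1/4}$, minimize first $k$ and then $|I|$. Call the result $(\hat d,\hat J_1,\hat J)$, and use its net from now on.

\item Let $\tilde\vt=(\tilde f,\tilde T,\tilde g)$ minimize $\PP_1\rho_\tau(Y-q_\vt)$ over the net. Put $\tilde u=\tilde T^\top\tilde g$, $\tilde q=\tilde f(\tilde u)$ and $\zeta_\vt=q_\vt-\tilde q$. Let $\cN$ consist of the net points with $\|\zeta_\vt\|\le r=n^{-s/(2s+\hat d)}\log n$.

\item Let $\cH$ be spanned by the polynomials in $\tilde u$ of degree at most $m$, the products $\partial_l\tilde f(\tilde u)x_j^i$ with $i\le m$, and the polynomials in $x$ of degree at most $\log n$. Let $\Pi$ be the $L^2(dx)$ projection onto $\cH$, and let $\mathcal A$ consist of the members of $\cH$ truncated to $[-M,M]$.

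\item Put $W=I\{|Y-\tilde q(X)|\le b\}/(2b)$. For each entry $\theta$ of $\Theta$, put $\ell_\vt=\theta(\vt,\PP_1)-\theta(\tilde\vt,\PP_1)$, and let $\hat\alpha$ minimize $\PP_2\alpha^2$ over $\alpha\in\mathcal A$ subject to
\begin{equation}\label{bal}
\max_{\vt\in\cN}\big|\PP_2(W\alpha\,\Pi\zeta_\vt)-\ell_\vt\big|\le\delta .
\end{equation}
Take $\hat\alpha=0$ if there is no feasible point.

\item Compute $\hat\theta=\theta(\tilde\vt,\PP_3)+\PP_3\{\hat\alpha\,\psi_\tau(Y-\tilde q)\}$.

\item Average the results of Steps 2--5 over the three cyclic orders of the folds to obtain a symmetric matrix $\hat\Theta$. Let the columns of $\hat T$ be orthonormal eigenvectors for its $\hat d$ largest eigenvalues.
\end{enumerate}
\noindent\hrulefill

\begin{rmk}
Steps 4 and 5 adapt the minimum-norm balancing weights of Zubizarreta (2015) and Hirshberg and Wager (2021), with sample splitting as in Schick (1986). Step 4 splits into finitely many convex quadratic programs, so a measurable minimizer exists when it is feasible.
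\end{rmk}

Write $\varepsilon=Y-q(X)$. Let $\Lambda(X)$ be the diagonal matrix with entries $(Z_j^{*2}-1)/2$, where $Z_j^*$ is $g_j(X_j)$ standardized under $P$.

\begin{thm}\label{main}
Fix $\tau\in(0,1)$. Let Assumptions A1--A4 of Appendix A hold, and let the model be identified.
\begin{enumerate}
\item[(a)] $\Pr\{(\hat d,\hat J_1,\hat J)=(d,J_1,J)\}\to1$, and $\|\tilde g_j-g_j\|=O_p(n^{-s/(2s+d)})$ for $j\in J$.
\item[(b)] There is a bounded matrix-valued function $A$, given by Lemma \ref{lin}(b), such that
\begin{gather*}
\sqrt n\,(\hat T\hat T^\top-\Theta)=\frac1{\sqrt n}\sum_{i=1}^n\Psi(X_i,Y_i)+o_p(1),\\
\Psi=A(X)\psi_\tau(\varepsilon)+(I_p-\Theta)\Lambda(X)\Theta+\Theta\Lambda(X)(I_p-\Theta).
\end{gather*}
Thus the estimate of the whole subspace is $\sqrt n$-consistent and asymptotically normal.
\item[(c)] The estimator is semiparametrically efficient, even if $d$, $J_1$ and $J$ are known: for each linear functional of $\Theta$, its asymptotic variance is the supremum of the Cram\'er--Rao bounds over a family of smooth one-parameter submodels of type $(d,J_1,J)$.
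\end{enumerate}
\end{thm}

\pf See Appendix \ref{pfmain}.

\begin{rmk}
The Gaussian case also needs a new argument when $d\ge2$. Christou (2019b) generates directions by $\eta_j=E\{Q_\tau(Y|\eta_{j-1}^\top Z)Z\}$, where $Z$ is the standardized $g(X)$. For $Z\sim N(0,I_p)$, the part of $Z$ orthogonal to $\eta_{j-1}$ is centered and independent of $\eta_{j-1}^\top Z$, so $\eta_j$ is a multiple of $\eta_{j-1}$. The population matrix in the proof of her Theorem 3.3 therefore has rank at most one.
\end{rmk}

The next result covers that case, with neither identification nor A4. Suppose that an independent sample gives an estimate $\bar g$ with $\|\bar g-g\|_\infty=O_p(n^{-1/2})$ on $\mathcal X$. By the Dvoretzky--Kiefer--Wolfowitz inequality, normal scores have this property if $g(X)$ has standard normal margins before the restriction to the box.

\begin{thm}\label{gauss}
Let A1--A3 hold, with $d$ known, $g$ left as given and $R>\|f\|_s$. In Algorithm 1, omit Step 1 and use the class of all triples $(f_\vt,T_\vt,\bar g)$ with $\|f_\vt\|_s\le R$ and $T_\vt^\top T_\vt=I_d$. Put $\Theta(\vt,\cdot)=T_\vt T_\vt^\top$, and add the products $\partial_l\tilde f(\tilde u)\bar g_j$ to $\cH$. Then $\hat T\hat T^\top-TT^\top=O_p(n^{-1/2})$.
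\end{thm}

\pf See Appendix \ref{pfgauss}.

\section{Examples}\label{sec4}

\noindent\textbf{Example 1:} In the first simulation of Christou (2019b), $X$ is standard normal and $q(x)$ equals $2e^{x_1/3}+x_2^3/3+x_3+x_4$ plus a constant. The Gaussianizing transformation is the identity, whose subspace has dimension four. The transformation by the four summands gives $d=1$, and Theorems \ref{thmid}(a) and \ref{main} apply on any box.

\medskip
\noindent\textbf{Example 2:} Take $q(x)=x_1+x_2^2+x_3^3+e^{x_4}$ on $[-1,1]^4$, as in Wang et al.\ (2014), and $g=(x_1,x_2,x_3^3,e^{x_4})$. Then $d=2$, $J_1=\{2\}$ and $J=\{1,3,4\}$, so Theorem \ref{thmid}(a) does not apply. Suppose that $\dim\cS_{\tilde g}\le2$. For $v\perp\cS_{\tilde g}$, we have $\sum_jv_j\partial_jq/\tilde g_j'=0$ on a dense product set, so each term is constant. Since $\partial_2q$ changes sign, $v_2=0$. Thus $\cS_{\tilde g}^\perp\subset\R^J$ has dimension at least two and contains no $e_j$, and so no coordinate in $J$ vanishes on it. This gives (\ref{ident}), and Theorem \ref{main} applies.

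\medskip
\noindent\textbf{Example 3:} For $q(x)=e^{x_1-x_3}+e^{x_2-x_3}$, the identity gives the subspace $(1,1,1)^\perp$, while $(e^{x_1},e^{x_2},x_3)$ gives $(1,-1,0)^\perp$. No rescaling of the coordinates turns one into the other.

\section{Discussion}\label{sec5}

Normality of the transformed predictors is not needed for $\sqrt n$ estimation of the transformed $\tau$-CQS. The key fact is that a null direction of the linearized model always yields a second exact representation of $q$. Identification therefore implies positive information.

Our results concern a new estimator, and they require $\max(3,d+1)$ derivatives with a known bound, which is more smoothness than Christou (2019b) assumes. We do not claim that this order is minimal. The limits hold for fixed $p$ and a fixed law. Finally, Steps 1 and 2 are global searches, and a practical implementation remains to be found.

\appendix

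\section{Notation and Assumptions}

\noindent\underline{\textbf{Notation}}
\begin{enumerate}
\item[N1] $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|$ is the $L^2(\mathcal X,dx)$ norm, and $\|\cdot\|_P$ is the $L^2(P)$ norm. We put $\|f\|_s=\max_{0\le i\le s}\operatorname{ess\,sup}|\nabla^if|$, with weak derivatives. $PF$ is the integral of $F$ over a new observation. The constants $c,C>0$ may depend on $P$, $s$ and $R$.
\item[N2] We write $z=g(x)$, $u=T^\top z$, $G(z)=f(T^\top z)$, $G_j=\partial_jG$ and $V=\cS^\perp\cap\R^J$. Then $\cS^\perp=V\oplus\R^{J_0}$. For $j\in J$, we have $e_j\notin V$, and $v_j\ne0$ for some $v\in V$. Each $G_j$ is invariant under shifts along $V$.
\end{enumerate}

\noindent\underline{\textbf{Assumptions}}
\begin{enumerate}
\item[A1] $X$ has a density $p_X$ on $\mathcal X$ that is bounded away from zero and infinity.
\item[A2] Given $X=x$, $\varepsilon$ has a density $p_\varepsilon(t|x)$ that is bounded and Lipschitz in $t$, uniformly in $x$. The function $w(x)=p_\varepsilon(0|x)$ is bounded away from zero.
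\item[A3] Model (\ref{model}) holds with $d\ge1$, $T^\top T=I_d$ and $\cS(T)=\cS_g$. The integer $s$ is at least $\max(3,d+1)$, $\|f\|_s<\infty$ on $\R^d$, $\|g_j\|_s<\infty$, and $g_j'>0$ almost everywhere.
\item[A4] For $j\in J$, $\partial_jq$ does not vanish identically on any nonempty open set.
\end{enumerate}
Given A3, Assumption A4 holds whenever $G$ is analytic.

\medskip
\noindent\underline{\textbf{Standard results}}

\medskip\noindent Numbers refer to van der Vaart and Wellner (1996).
\begin{enumerate}
\item[R1] On a cube in $\R^k$, a $\|\cdot\|_s$-ball has sup-norm entropy $O(\epsilon^{-k/s})$ (2.7.1). By Jackson's theorem, its members are uniformly within $O(m^{-s})$ of polynomials of degree $m$.
\item[R2] Let $\bar q$ range over a uniformly bounded class with sup-norm entropy $O(\epsilon^{-\nu})$, $\nu<2$, and put $l_{\bar q}=\rho_\tau(Y-\bar q)-\rho_\tau(Y-q)$. Then $\sup|(\PP_n-P)l_{\bar q}|=O_p(n^{-1/2})$. If also $Pl_{\bar q}\ge c\|\bar q-q\|^2$, then any estimate $\tilde q$ in the class with $\PP_nl_{\tilde q}\le O_p(1/n)$ satisfies $\|\tilde q-q\|=O_p(n^{-1/(2+\nu)})$ (2.14.2, 3.4.1, 3.4.2).
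\item[R3] Let $\mathcal A$ consist of the truncations to $[-M,M]$ of a $K$-dimensional space of functions. Suppose that $F(a,x,y)$ is $H(x,y)$-Lipschitz in $a\in[-M,M]$ and $|F(0,x,y)|\le MH(x,y)$. Then $E\sup_{\alpha\in\mathcal A}|(\PP_n-P)F(\alpha(X),X,Y)|\le CM\|H\|_P\sqrt{K/n}$ (2.6.7, 2.6.15, 2.6.18, 2.14.1).
\end{enumerate}

\section{Proof of Main Results}

\subsection{Some Lemmas}

Lemmas \ref{reg}--\ref{cond} assume A3 and A4. The others assume the hypotheses of Theorem \ref{main}.

For a closed box $\Omega'\subset\Omega$ with nonempty interior, let $\cL(\Omega')$ be the space of families $a=(a_j)_{j\in J}$ of integrable univariate functions such that
\begin{equation}\label{field}
\sum_{j\in J}a_j(z_j)G_j(z)=0\quad\text{a.e.\ on }\Omega'.
\end{equation}
Put $\cL=\cL(\Omega)$. Its constant elements are the vectors of $V$. The first lemma uses the classical link between finite-dimensional differentiation-invariant spaces and exponential polynomials. Related functional equations arise for post-nonlinear mixtures (Lyu and Fu 2022).

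\begin{lemma}\label{reg}
For $j\in J$, the integral $\int G_j^2\,dz_{-j}$ over the other sides of $\Omega'$ is bounded away from zero on the $j$th side. The space $\cL(\Omega')$ is finite-dimensional and invariant under $\partial_va=(v_ja_j')_{j\in J}$, $v\in V$. Each $a_j$ is a finite sum of terms $\pi(z_j)e^{\lambda z_j}$, with $\pi$ a polynomial and $\lambda\in\mathbb C$.
\end{lemma}

\pf Suppose that $G_j$ vanishes on a slice $\Omega'\cap\{z_j=t\}$. Shifting the slice along $\pm v$, where $v\in V$ and $v_j\ne0$, shows that $G_j$ vanishes on an open subset of $\Omega$, contrary to A4. The first claim follows by continuity.

Multiply (\ref{field}) by $G_j$ and integrate:
\begin{equation}\label{solve}
a_j(z_j)\int G_j^2\,dz_{-j}=-\sum_{i\in J\setminus\{j\}}\int a_i(z_i)G_iG_j\,dz_{-j}.
\end{equation}
As $G$ is $C^2$, $a$ has a $C^1$ version with $\|a\|_{C^1}\le C\|a\|_{L^1}$. The unit ball of $\cL(\Omega')$ is therefore compact, so the dimension is finite. Differentiating (\ref{field}) along $v$ gives the invariance. Take $v$ with $v_j\ne0$ for all $j\in J$. By the Cayley--Hamilton theorem for $\partial_v$, each $a_j$ solves a nontrivial linear differential equation with constant coefficients. \hfill$\square$

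\medskip
Call $i,j\in J$ \textit{parallel} if the forms $v\mapsto v_i$ and $v\mapsto v_j$ are proportional on $V$. Call $a\in\cL$ \textit{special} if it is nonconstant and its nonconstant components lie in a single parallel class.

The diagonal matrices on $\R^J$ that preserve $V$ form an algebra containing the identity. They are therefore the matrices that are constant on the \textit{blocks} $B$ of a partition of $J$. We have $V=\bigoplus_BV_B$, where $V_B=V\cap\R^B\ne\{0\}$. We shall use the following fact twice.
\begin{quote}
$(*)$ Let $l\ge1$, and let $\lambda$ be a vector that is not zero on a block $B$. If $\lambda_jv_j^l$ is constant over $j\in B$ for each $v\in V$, then $B$ lies in one parallel class.
\end{quote}
Indeed, all $\lambda_j$, $j\in B$, are then nonzero, and the forms $v\mapsto v_j$, $j\in B$, have the same kernel.

\begin{lemma}\label{struct}
\textnormal{(a)} If $\cL$ has no special element, then each $a\in\cL$ has affine components, whose slopes are constant on blocks.
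\textnormal{(b)} If $\cL$ has a special element, then the model is not identified.
\end{lemma}

\pf (a) Fix $a\in\cL$. Outside finitely many proper subspaces of $V$, choose $v$ such that $v_j\ne0$ for all $j\in J$, and $\lambda v_j\ne\lambda'v_i$ whenever $i,j$ are not parallel and $\lambda,\lambda'$ are nonzero exponents of $a_j,a_i$. A term $\pi(z_j)e^{\lambda z_j}e_j$ is a generalized eigenvector of $\partial_v$ with eigenvalue $\lambda v_j$. The sum of the terms of $a$ with a given eigenvalue is a polynomial in $\partial_v$ applied to $a$, so it solves (\ref{field}). For a nonzero eigenvalue, this sum is supported on one parallel class, and its real or imaginary part would be special. Hence all $a_j$ are polynomials.

Suppose that their largest degree is $k\ge1$, and let $\lambda_j$ be the coefficient of $z_j^k$. For $v,\bar v\in V$, the element $\partial_v^{k-1}\partial_{\bar v}a=k!\,(\lambda_jv_j^{k-1}\bar v_j)_j$ is constant, so it lies in $V$. Thus $\lambda_jv_j^{k-1}$ is constant on blocks. For $k=1$ this is the claim. For $k\ge2$, take a block $B$ on which $\lambda\ne0$, and $0\ne v\in V_B$. By $(*)$, $\partial_va$ is special, a contradiction.

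(b) Let $a$ be special, with class $I$. Write $v_i=\omega_i\,l(v)$ for $i\in I$, where $\omega_i\ne0$ and $l$ is a linear form on $V$. For small $t\ne0$, define increasing maps by $\gamma_i'=\omega_i/(\omega_i+ta_i)$ for $i\in I$, and let $\gamma_i$ be the identity otherwise. The vector fields $v+t\,l(v)a$, $v\in V$, annihilate $G$. In the coordinates $\gamma(z)$ they are constant, with components $v_i$ on $I$ and $v_i+t\,l(v)a_i$ on $J\setminus I$. For small $t$, these vectors form a space of dimension $\dim V$. Hence $\gamma\circ g$ is admissible and $\dim\cS_{\gamma\circ g}\le d$. Some $\gamma_i$ with $i\in J$ is not affine, so (\ref{ident}) fails. \hfill$\square$

\medskip
Let $E_0$ and $\Pr_0$ refer to uniformly distributed $X$, and put $Z=g(X)$ and $U=T^\top Z$. Under this law the $Z_j$ are independent, with densities bounded below on their ranges. We use compactness of conditional expectations to control a sum of function spaces, as in Breiman and Friedman (1985).

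\begin{lemma}\label{cond}
Let $j\in J$, let $\omega$ be bounded and let $\eta>0$. The operator $\phi\mapsto E_0\{\omega(Z)\phi(U)|Z_j\}$ equals $K_1+K_2$, where $K_1$ has a bounded kernel with respect to the law of $U$, and $K_2$ has norm at most $\eta$ on both $L^2$ and $L^\infty$. In particular, the operator is compact on $L^2$.
\end{lemma}

\pf Write $U=t_jZ_j+U'$, where $t_i^\top$ is the $i$th row of $T$. Since $e_j\notin\cS$, the $t_i$ with $i\ne j$ span $\R^d$. So $U'$, which is independent of $Z_j$, has a density $\pi_j$. The density $\pi$ of $U$ is positive a.e.\ on the compact set $\mathcal U=T^\top\Omega$.

Let $\mathcal B$ be the event that $\pi_j(U')>L$ or $\pi(U)<1/L$. The Lebesgue measure of $\mathcal U\cap\{\pi<1/L\}$ tends to zero as $L\to\infty$. Since $\pi_j$ is integrable, $\eta_L=\sup_{z_j}\Pr_0(\mathcal B|Z_j=z_j)\to0$. Split the conditional expectation according to $\mathcal B$. Off $\mathcal B$, the kernel is bounded by $\|\omega\|_\infty\pi_j(u-t_jz_j)/\pi(u)\le\|\omega\|_\infty L^2$. The other part has norm at most $\|\omega\|_\infty\eta_L$ on $L^\infty$ and, by the conditional Cauchy--Schwarz inequality, at most $\|\omega\|_\infty\eta_L^{1/2}$ on $L^2$. \hfill$\square$

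\medskip
Let $\Xi$ be the Hilbert space of triples $\xi=(\phi,\Delta,h)$ of the following kind. The function $\phi(u)$ is square integrable. The $p\times d$ matrix $\Delta$ has its columns in $V$, and $\Delta T^\top e_j=0$ for $j\in J_1$. For $j\in J$, $h_j\in L^2[0,1]$ is orthogonal to $1$ and $g_j$, and $h_j=0$ otherwise. The norm is given by $\|\xi\|^2=\|\phi(u)\|^2+\operatorname{tr}(\Delta^\top\Delta)+\sum_j\|h_j\|^2$. Put
\[
q_\xi=(f+\phi)\{(T+\Delta)^\top(g+h)\},\qquad
D\xi=\phi(u)+\nabla f(u)^\top\Delta^\top z+\sum_{j\in J}G_j(z)h_j .
\]

\begin{lemma}\label{lin}
\textnormal{(a)} $\|D\xi\|\ge c\|\xi\|$ on $\Xi$.

\textnormal{(b)} Let $\dot\theta(\xi)$ be a linear form in $\Delta$ plus $\sum_j\int\beta_jh_j$, with bounded $\beta_j$. There is a unique $\xi^*\in\Xi$ such that $\alpha^*=wD\xi^*$ satisfies $P(w\alpha^*D\xi)=\dot\theta(\xi)$ for all $\xi$. Moreover, $\alpha^*$ is bounded.
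\end{lemma}

\pf In this proof we regard $h_j$ as a function of $z_j$.

(a) Suppose first that $D\xi=0$. Put $N=T\Delta^\top$, whose rows outside $J$ vanish. Then
\[
\sum_{j\in J}G_j(z)\{h_j(z_j)+(Nz)_j\}=-\phi(T^\top z)\quad\text{a.e.}
\]
Let $\Omega'$ lie in the interior of $\Omega$ and let $v\in V$. Subtracting this identity at $z$ from the one at $z+tv$ shows that, for small $t$, the family $t^{-1}\{h_j(z_j+tv_j)-h_j(z_j)\}+(Nv)_j$ lies in $\cL(\Omega')$. A finite-dimensional space is closed under distributional limits, so
\[
a^v=(v_jh_j'+(Nv)_j)_{j\in J}\in\cL(\Omega').
\]
Since $\Omega'$ is arbitrary, each $h_j'$ is a single exponential polynomial on its whole interval, and $a^v\in\cL$.

By Lemma \ref{struct}(b), there is no special element. By Lemma \ref{struct}(a), $h_j''$ is constant and $v_jh_j''$ is constant on blocks. If $h''\ne0$ on a block $B$, then $(*)$ makes $a^v$ special for $0\ne v\in V_B$. So each $h_j$ is affine in $z_j$, and $h=0$ by orthogonality. Now $a^v=Nv\in V\cap\cS=\{0\}$ for every $v\in V$. Hence $\Delta=0$, and then $\phi=0$.

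If (a) fails, there are unit vectors $\xi_k$ with $D\xi_k\to0$. By injectivity they tend weakly to zero, so $\Delta_k\to0$. In $\|D\xi_k\|^2$, the cross terms between $\phi_k$ and $h_{kj}$ tend to zero by Lemma \ref{cond}. So do those between $h_{ki}$ and $h_{kj}$, $i\ne j$, whose kernels are bounded by independence. By Lemma \ref{reg}, $E_0(G_j^2|Z_j)\ge c$. Thus $\|D\xi_k\|^2\ge c\|\xi_k\|^2-o(1)$, a contradiction.

(b) Existence and uniqueness follow from (a) and the Riesz theorem. With $\omega=w^2p_X$, the defining equations give
\[
E_0(\omega D\xi^*|U)=0,\qquad E_0(\omega G_jD\xi^*|Z_j)-\beta_j\in\operatorname{span}(1,Z_j).
\]
By the first, $\phi^*$ is a bounded function plus $K_0h^*$, where
\[
K_0h=-E_0\Big(\omega\sum_jG_jh_j\Big|U\Big)\Big/E_0(\omega|U)
\]
is a bounded operator on both $L^2$ and $L^\infty$. In the second, apply Lemma \ref{cond} to the term containing $\phi^*$. Operators with bounded kernels map $L^2$ into $L^\infty$, so $E_0(\omega G_j^2|Z_j)h_j^*+K_2\phi^*$ is bounded. For small $\eta$ we obtain $h^*=h^0+\mathcal Kh^*$, where $h^0$ is bounded and $\mathcal K$ has norm less than one on both $L^2$ and $L^\infty$. The Neumann series shows that $h^*$ is bounded. Hence so are $\phi^*$ and $\alpha^*$. \hfill$\square$

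\begin{lemma}\label{stab}
Put $\kappa=(4s-2)/(2s+1)$. If $\vt\in\cV$ and $\epsilon=\|q_\vt-q\|$ is small enough, then rescaling the transformations and changing the basis of the indices turns $\vt$ into $(f+\phi,T+\Delta,g+h)$, where $\xi\in\Xi$, $\|\phi\|_s+\max_j\|h_j\|_s\le C$, and
\begin{gather*}
\|\xi\|\le C\epsilon,\qquad \|q_\vt-q-D\xi\|\le C\epsilon^\kappa,\\
|\Delta|+\|h\|_\infty\le C\epsilon^{2s/(2s+1)},\qquad
\|h'\|_\infty+\|\nabla\phi(u)\|\le C\epsilon^{(2s-2)/(2s+1)}.
\end{gather*}
\end{lemma}

\pf By the Arzel\`a--Ascoli theorem, a sequence in $\cV$ with $\epsilon\to0$ has a subsequence that converges locally uniformly to a representation of $q$ in $\cV$. By (\ref{ident}) and the standardization, this limit has transformation $g$ and subspace $\cS$. Thus $g_\vt\to g$ uniformly and $\cS(T_\vt)\to\cS$ as $\epsilon\to0$. Define
\begin{gather*}
c_j=\textstyle\int g_{\vt j}g_j,\qquad h_j=g_{\vt j}/c_j-g_j,\qquad\Gamma=T^\top\diag(c)T_\vt,\\
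\Delta=\diag(c)T_\vt\Gamma^{-1}-T,\qquad \phi=f_\vt(\Gamma^\top\cdot)-f .
\end{gather*}
Then $T^\top\Delta=0$ and $\R^{J_1}\subset\cS(T+\Delta)\subset\R^{J_1\cup J}$, so $\xi\in\Xi$. Also $q_\vt=q_\xi$, the smoothness norms are bounded, and $\varrho=|\Delta|+\|h\|_\infty\to0$. Since $q_\vt-q=\phi(u)+O(\varrho)$, we have $\eta=\|\xi\|\to0$.

For a function $\varphi$ on a fixed interval with $\|\varphi\|_s\le C$, Taylor approximation on subintervals of small length $t$ gives
\[
\|\varphi^{(i)}\|_\infty\le C\big(t^{-i-1/2}\|\varphi\|_{L^2}+t^{s-i}\big),\qquad i=0,1.
\]
Take $t=\eta^{2/(2s+1)}$. Apply this inequality to each $h_j$, as a function of $x_j$. Apply it also to $z_j\mapsto\phi(T^\top z)$ with $z_{-j}$ fixed, then square and average over $Z_{-j}$, recalling that the density of $Z_j$ is bounded below. This proves the last two bounds with $\eta$ in place of $\epsilon$. By Taylor's formula,
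\[
|q_\xi-q-D\xi|\le C\varrho\{\varrho+|\nabla\phi(u)|\},
\]
and the right side has norm at most $C\eta^\kappa$. Lemma \ref{lin}(a) now gives $c\eta\le\epsilon+C\eta^\kappa$. As $\kappa>1$ and $\eta\to0$, we conclude that $\eta\le C\epsilon$. \hfill$\square$

\begin{lemma}\label{pilot}
Step 1 selects $(d,J_1,J)$ with probability tending to one, and $\|\tilde q-q\|=O_p(n^{-s/(2s+d)})$.
\end{lemma}

\pf For bounded $t$, A2 gives
\[
E\{\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)|X\}=\int_0^t\{\Pr(\varepsilon\le y|X)-\tau\}\,dy\ge ct^2 .
\]
Each class $\{q_\vt:\vt\in\cV_{\mathsf t}\}$ is compact, with entropy $O(\epsilon^{-k/s})$ by R1. By R2, with probability tending to one, Step 1 retains exactly the types whose class contains $q$. If such a type has $k\le d$, then (\ref{ident}) gives $k=d$, $I_1\subset J_1$ and $J_1\cup J\subset I_1\cup I$. So $J\subset I$, and $I=J$ forces $I_1=J_1$. The rate follows from R2. \hfill$\square$

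\medskip
From now on the type is the true one, and $\|\tilde q-q\|=o_p(r)$. Call a quantity \textit{negligible} if it is $O_p(n^{-1/2-c})$ for some $c>0$. Since $d\le s-1$, we have $r=O(n^{-1/3-c})$ and $K=\dim\cH=O(n^{1/2})$. Therefore
\begin{equation}\label{small}
r^2,\qquad rb,\qquad r\sqrt{K/(nb)},\qquad m^{-s},\qquad r^\kappa
\end{equation}
are negligible, even after multiplication by powers of $M$. For the last term we need $4s^2-6s-(2s+1)d>0$, and the left side is at least $2s^2-5s+1>0$.

Fix an entry $\theta$ of $\Theta$, and let $\chi$ be the same entry of $(I_p-\Theta)\Lambda\Theta+\Theta\Lambda(I_p-\Theta)$.

\begin{lemma}\label{expand}
There is a functional $\dot\theta$ as in Lemma \ref{lin}(b) such that, uniformly over $\vt\in\cN$ and $i=1,2,3$, the following are negligible:
\[
\theta(\vt,\PP_i)-\theta-\PP_i\chi-P\{w\alpha^*(q_\vt-q)\},\qquad
\ell_\vt-P(w\alpha^*\zeta_\vt),\qquad \|\zeta_\vt-\Pi\zeta_\vt\|.
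\]
\end{lemma}

\pf Apply Lemma \ref{stab} with $\epsilon\le2r$. Then $\theta(\vt,\PP_i)$ is a fixed smooth function of $\Delta$ and of the moments $\PP_i(g_j+h_j)^l$, $l=1,2$. Integration by parts against the empirical distribution function gives
\[
|(\PP_i-P)\{(g_j+h_j)^l-g_j^l\}|\le O_p(n^{-1/2})(\|h\|_\infty+\|h'\|_\infty),
\]
which is negligible. By Taylor's formula, $\theta(\vt,\PP_i)-\theta-\PP_i\chi-\dot\theta(\xi)$ is negligible, where $\dot\theta(\xi)$ is linear in $\Delta$ and in the covariances $\operatorname{Cov}\{g_j(X_j),h_j(X_j)\}$. To identify $\chi$, note that $\PP_i\Lambda$ gives the first-order relative errors of the sample standard deviations, and that multiplying the range of $\Theta$ by $I_p+N$ changes the projection, to first order, by $(I_p-\Theta)N\Theta$ plus its transpose. Lemmas \ref{lin}(b) and \ref{stab} now give the first claim, and the second follows by subtraction.

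For the third, write $q_\vt=F(u_\vt)$ and $\tilde q=\tilde F(\tilde u)$ in the form given by Lemma \ref{stab}. The change of basis does not alter $\cH$. Let $\varrho$ be the sum of $|\Delta|+\|h\|_\infty$ over the two triples. Then
\begin{equation}\label{sieve}
\big|\zeta_\vt-(F-\tilde F)(\tilde u)-\nabla\tilde F(\tilde u)^\top(u_\vt-\tilde u)\big|
\le C\varrho\{\varrho+|\nabla(F-\tilde F)(u)|\},
\end{equation}
and the right side has norm $O(r^\kappa)$. The components of $u_\vt-\tilde u$ are sums of univariate functions with bounded $\|\cdot\|_s$ norms. By R1, the two subtracted terms are within $O(m^{-s})$ of $\cH$. \hfill$\square$

\begin{lemma}\label{weights}
With probability tending to one, (\ref{bal}) is feasible. Moreover, $\|\hat\alpha\|_P\le\|\alpha^*\|_P+o_p(1)$, and
\[
P\{w(\hat\alpha-\alpha^*)\zeta_\vt\}=O_p(\delta)
\]
for any $\vt\in\cN$ chosen as a function of the first fold.
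\end{lemma}

\pf Condition on the first fold. By A2,
\begin{equation}\label{W}
E(W|X)\le C,\qquad E(W^2|X)\le C/b,\qquad |E(W|X)-w|\le C(b+|\tilde q-q|).
\end{equation}
Let $\varphi_1,\dots,\varphi_K$ be an orthonormal basis of $\cH$ in $L^2(dx)$. Since $\alpha^*$ is bounded, $\sum_k\{(\PP_2-P)W\alpha^*\varphi_k\}^2$ has mean at most $CK/(nb)$. Hence
\[
\max_{\vt\in\cN}\big|\PP_2(W\alpha^*\Pi\zeta_\vt)-P(w\alpha^*\Pi\zeta_\vt)\big|=O_p\big(r\sqrt{K/(nb)}+rb+r^2\big).
\]
By (\ref{small}) and Lemma \ref{expand}, $\alpha^*$ satisfies (\ref{bal}) with probability tending to one. It need not belong to $\mathcal A$, so we construct a nearby function that does.

Let $\alpha_0$ be the $L^2(dx)$ projection of $\alpha^*$ onto the polynomials of degree at most $\log n$, so that $\|\alpha_0-\alpha^*\|\to0$. Consider vectors $\gamma$ indexed by the observations in the second fold with $W_i>0$. Minimize $\PP_2W(\gamma-\alpha_0)^2$ subject to (\ref{bal}) and $|\gamma_i|\le M$. The constraints are affine, so Lagrange multipliers exist. The solution is therefore the truncation to $[-M,M]$ of $\alpha_0(X_i)+\sum_{\vt}\lambda_\vt\Pi\zeta_\vt(X_i)$, for some numbers $\lambda_\vt$. It is thus the restriction of a feasible $\alpha_1\in\mathcal A$. Projection onto a convex set is a contraction, so
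\[
\PP_2W(\alpha_1-\alpha^*)^2\le\PP_2W(\alpha_0-\alpha^*)^2=o_p(1).
\]
By R3 and (\ref{W}), the left side differs from $Pw(\alpha_1-\alpha^*)^2$ by $O_p\{M^2(\sqrt{K/(nb)}+b+r)\}=o_p(1)$. Hence $\|\alpha_1-\alpha^*\|_P=o_p(1)$. Since $\PP_2\hat\alpha^2\le\PP_2\alpha_1^2$, another application of R3 gives the norm bound.

For the chosen $\vt$, R3 with $H=W|\Pi\zeta_\vt|$ and (\ref{W}) give
\[
\sup_{\alpha\in\mathcal A}\big|\PP_2(W\alpha\Pi\zeta_\vt)-P(w\alpha\Pi\zeta_\vt)\big|=O_p\{Mr(\sqrt{K/(nb)}+b+r)\},
\]
which is negligible. The last claim follows from (\ref{bal}) and Lemma \ref{expand}. \hfill$\square$

\subsection{Proof of Theorem \ref{thmid}}\label{pfid}

(a) If $d=1$ and $J_1\ne\emptyset$, then $q$ depends on one predictor and the claim is immediate. In all other cases $J_1=\emptyset$. Let $\tilde g$ be admissible, with $q=\tilde G\circ\tilde g$ and $\dim\cS_{\tilde g}\le d$. Then $\cS_{\tilde g}\subset\R^J$, and $\tilde V=\cS_{\tilde g}^\perp\cap\R^J$ satisfies $\dim\tilde V\ge\dim V$.

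For $j\in J$, the relatively open set $O_j=g_j(\{\tilde g_j'>0\})$ is dense in the $j$th side of $\Omega$, by A4. On $O_j$, put $\omega_j=(g_j'/\tilde g_j')\circ g_j^{-1}$, which is continuous, nonnegative and not identically zero. By the chain rule, $\partial_j\tilde G(\tilde g(x))=\omega_j(z_j)G_j(z)$ there. So, for $\tilde v\in\tilde V$, the family $a_j=\tilde v_j\omega_j$ satisfies (\ref{field}) whenever $z_j\in O_j$ for all $j\in J$.

Use (\ref{solve}) on a box whose $j$th side is complete and whose $i$th side lies in $O_i$ for $i\in J\setminus\{j\}$. It shows that $a_j$ extends to a $C^1$ function on the whole side. By continuity, the extension lies in $\cL$. These extensions form a subspace $\cL_0\subset\cL$ of dimension $\dim\tilde V$.

We claim that $\cL_0\subset V$. If $d=1$, then (\ref{field}) and A4 give $\sum_jT_ja_j(z_j)=0$, so $a$ is constant. Otherwise, no two distinct indices are parallel, as this would put some $e_i-ce_j$ in $\cS$. A special $a$ would then have just one nonconstant component $a_j$, and $\partial_va\in\cL$ would give $a_j'G_j=0$, contrary to A4. So Lemma \ref{struct}(a) applies. Also $\dim V_B\ge2$ for every block, since $\dim V_B=1$ would give either a parallel pair or $e_j\in V$.

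Suppose that there are $k$ blocks on which some element of $\cL_0$ has nonzero slope. On these blocks every $\omega_j$ is nonconstant. An element of $\cL_0$ whose $k$ slopes are zero is therefore a vector of $V$ that vanishes on these blocks. Hence
\[
\dim V\le\dim\cL_0\le k+(\dim V-2k),
\]
and $k=0$. This proves the claim.

It follows that $\cL_0=V$. No coordinate in $J$ vanishes on $V$, so each $\omega_j$ is a positive constant $1/c_j$. By continuity, $\tilde g_j'=c_jg_j'$ and $\nabla G=\diag(c)\nabla\tilde G$ at corresponding points. This is (\ref{ident}).

(b) For a basis $t_1,\dots,t_d$ of $\cS$, put $u_l=t_l^\top z$ and $G=\varphi(u_1)+u_2+\sum_{l\ge3}e^{u_l}$, where $\varphi$ is analytic and not affine. The functions $\varphi'(u_1),1,e^{u_3},\dots,e^{u_d}$ are linearly independent, so $\cS_g=\cS$. After a smooth cutoff away from the range of the indices, A3 and A4 hold.

If $\cS$ contains a coordinate vector, say $e_1$, take $t_1=e_1$, let the other $t_l$ have first entry zero, and take $\varphi=\exp$. Replacing $g_1$ by $e^{g_1}$ lowers the dimension to $d-1$.

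Otherwise, after relabeling, take $t_1=e_1+\lambda e_2$ with $\lambda\ne0$. The indices 1 and 2 are then parallel. By elimination and scaling, arrange that the first two entries of $t_l$ vanish for $l\ge3$, and that those of $t_2$ are $(0,-\lambda)$ or $(0,0)$. In the first case, take
\[
\varphi(u)=\log(1+e^u),\qquad a=e^{-z_1}e_1+\lambda^{-1}e^{\lambda z_2}e_2 .
\]
In the second case, take a large $L$ and
\[
\varphi(u)=\log(L+u),\qquad a=(L+z_1)e_1+z_2e_2-y,
\]
where $y\in\R^{J\setminus\{1,2\}}$ satisfies $t_2^\top y=1$ and $t_l^\top y=0$ for $l\ge3$. In both cases $a^\top\nabla G=0$. So $a$ is special, and Lemma \ref{struct}(b) applies. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

Part (a) follows from Lemmas \ref{stab} and \ref{pilot}.

(b) Call $\xi\in\Xi$ \textit{smooth} if $\phi\in C_c^\infty(\R^d)$ and each $h_j$ is a polynomial in $g_j$. Smooth elements are dense in $\Xi$. For smooth $\xi$ and small $t$, the functions $g_j+th_j$ are increasing. After standardization and orthonormalization, $q_{t\xi}$ is represented in $\cV$, because $R$ strictly exceeds the true norms. Also $q_{t\xi}=q+tD\xi+O(t^2)$ uniformly.

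Take $t=n^{-1/2}$. The net points nearest to $q$ and to $q_{t\xi}$ lie in $\cN$ with probability tending to one. Applying Lemma \ref{weights} to both gives
\begin{equation}\label{bias}
P\{w(\hat\alpha-\alpha^*)(q-\tilde q)\}=O_p(\delta),\qquad
P\{w(\hat\alpha-\alpha^*)D\xi\}=O_p(\delta/t)=o_p(1).
\end{equation}
Since $\|\hat\alpha\|_P=O_p(1)$, the convergence to zero extends by density to $\xi=\xi^*$. That is, $P(\hat\alpha-\alpha^*)\alpha^*=o_p(1)$. Together with the norm bound of Lemma \ref{weights}, this gives $\|\hat\alpha-\alpha^*\|_P=o_p(1)$.

Now condition on the first two folds. By A2,
\begin{equation}\label{score}
E\{\psi_\tau(Y-\tilde q)|X\}=w(q-\tilde q)+O(|q-\tilde q|^2).
\end{equation}
Hence, by (\ref{bias}),
\[
P\hat\alpha\psi_\tau(Y-\tilde q)=P\{w\alpha^*(q-\tilde q)\}+O_p(\delta+Mr^2).
\]
Moreover,
\[
\|\hat\alpha\psi_\tau(Y-\tilde q)-\alpha^*\psi_\tau(\varepsilon)\|_P^2\le C\|\hat\alpha-\alpha^*\|_P^2+C\|\tilde q-q\|=o_p(1).
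\]
Chebyshev's inequality and Lemma \ref{expand}, applied at $\tilde\vt$, give
\[
\hat\theta=\theta+\PP_3\{\alpha^*\psi_\tau(\varepsilon)+\chi\}+o_p(n^{-1/2}).
\]
Averaging over the three orders yields $\hat\Theta=\Theta+\PP_n\Psi+o_p(n^{-1/2})$, where the entries of $A$ are the functions $\alpha^*$.

The projection onto the $d$ leading eigenvectors is a smooth function of a symmetric matrix near $\Theta$. Its derivative is the identity on the tangent space, at $\Theta$, of the manifold of rank-$d$ projections. A linear functional that annihilates this tangent space has $\dot\theta=0$ and $\chi=0$, and hence $\alpha^*=0$. So $\Psi$ takes values in the tangent space, and $\hat T\hat T^\top$ has the same expansion.

(c) Let $\theta$ now be any linear functional of $\Theta$. By linearity, its influence function is $\Psi_\theta=\alpha^*\psi_\tau(\varepsilon)+\chi$. Let $\psi^\eta$ be a nondecreasing Lipschitz function that equals $\psi_\tau$ outside $[-\eta,\eta]$. Put $S=\psi^\eta(\varepsilon)-E\{\psi^\eta(\varepsilon)|X\}$, so that $E\{S\psi_\tau(\varepsilon)|X\}=\tau(1-\tau)+O(\eta)$.

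Fix a small $\eta$ and a smooth $\xi$. For small $t$, let $P_t$ have density $(1+t\chi)(1+\lambda_tS)$ with respect to $P$, where
\[
\lambda_t(X)=\frac{\tau-\Pr\{Y\le q_{t\xi}(X)|X\}}{E[S\,I\{Y\le q_{t\xi}(X)\}|X]}
=\frac{t\,wD\xi}{E\{S\psi_\tau(\varepsilon)|X\}}+O(t^2)
\]
uniformly. This law satisfies A1 and A2, and its conditional quantile is exactly $q_{t\xi}$. The submodel is differentiable in quadratic mean, with score
\[
\dot l=\chi+\frac{wD\xi\;S}{E\{S\psi_\tau(\varepsilon)|X\}} .
\]
Along it, the parameter is computed from $(T+t\Delta,g+th)$ and $P_t$. Its derivative at zero is $\dot\theta(\xi)+P\chi^2=P(\Psi_\theta\dot l)$. The Cram\'er--Rao bound is therefore $(P\Psi_\theta\dot l)^2/P\dot l^2\le P\Psi_\theta^2$. As $\eta\to0$ and then $\xi\to\tau(1-\tau)\xi^*$, the score tends to $\Psi_\theta$ in $L^2(P)$. So the supremum of the bounds is $P\Psi_\theta^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{gauss}}\label{pfgauss}

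We may condition on $\bar g$ and assume that $\|\bar g-g\|_\infty\le Cn^{-1/2}$. Put $q^\circ_\vt=f_\vt(T_\vt^\top g)$, so that $\|q_\vt-q_\vt^\circ\|_\infty\le Cn^{-1/2}$. Redefine $\Xi$ by taking $h=0$ and allowing any $\Delta$ with columns in $\cS^\perp$.

If $D\xi=0$, shifting along $v\in\cS^\perp$ gives $\nabla f(u)^\top\Delta^\top v=0$. The gradients of $f$ span $\R^d$, so $\Delta=0$ and $\phi=0$. Since $D$ is isometric in $\phi$ and $\Delta$ is finite-dimensional, Lemma \ref{lin}(a) holds. In Lemma \ref{lin}(b), the equation $E_0(\omega D\xi^*|U)=0$ alone shows that $\alpha^*$ is bounded. Also, $q_\vt^\circ=q$ implies $\cS(T_\vt)=\cS$, by the definition of $\cS_g$. The proof of Lemma \ref{stab} therefore applies to $q^\circ_\vt$, with $h=0$.

The empirical loss at $f(T^\top\bar g)$ minus that at $q$ has mean and standard deviation $O(1/n)$. So R2 gives the same rate for $\tilde q$. With $\zeta_\vt^\circ=q_\vt^\circ-q^\circ_{\tilde\vt}$, Taylor's formula and Lemma \ref{stab} give
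\[
\max_{\vt\in\cN}\|\zeta_\vt-\zeta_\vt^\circ\|=O_p\{n^{-1/2}(r^{(2s-2)/(2s+1)}+n^{-1/2})\},
\]
which is negligible. Hence so is $\ell_\vt-P(w\alpha^*\zeta_\vt)$, uniformly on $\cN$. Inequality (\ref{sieve}) holds with the extra term $C\varrho n^{-1/2}$, and $u_\vt-\tilde u$ is now linear in $\bar g$. So $\|\zeta_\vt-\Pi\zeta_\vt\|$ is uniformly negligible too. These are the only parts of Lemma \ref{expand} used in Lemma \ref{weights}, which therefore holds.

Apply that lemma to the net point nearest to $f(T^\top\bar g)$, which is within $Cn^{-1/2}$ of $q$. Since $\|\hat\alpha\|_P=O_p(1)$,
\[
P\{w\hat\alpha(q-\tilde q)\}=P\{w\alpha^*(q-q^\circ_{\tilde\vt})\}+O_p(n^{-1/2})=\theta-\theta(\tilde\vt,\cdot)+O_p(n^{-1/2}).
\]
By (\ref{score}) and Chebyshev's inequality, $\hat\Theta=TT^\top+O_p(n^{-1/2})$. The same rate follows for its leading eigenprojection. \hfill$\square$

\begin{thebibliography}{99}

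\bibitem{BF} Breiman, L. and Friedman, J. H. (1985) Estimating optimal transformations for multiple regression and correlation. \emph{Journal of the American Statistical Association} 80, 580--598.

\bibitem{Ca} Christou, E. (2019a) Central quantile subspace. arXiv:1906.00694.

\bibitem{Cb} Christou, E. (2019b) Transformed central quantile subspace. arXiv:1906.00696.

\bibitem{CSA} Christou, E., Settle, A. and Artemiou, A. (2021) Nonlinear dimension reduction for conditional quantiles. \emph{Advances in Data Analysis and Classification} 15, 937--956.

\bibitem{HW} Hirshberg, D. A. and Wager, S. (2021) Augmented minimax linear estimation. \emph{The Annals of Statistics} 49, 3206--3227.

\bibitem{H} Horowitz, J. L. (2001) Nonparametric estimation of a generalized additive model with an unknown link function. \emph{Econometrica} 69, 499--513.

\bibitem{HM} Horowitz, J. L. and Mammen, E. (2007) Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{The Annals of Statistics} 35, 2589--2619.

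\bibitem{KB} Koenker, R. and Bassett, G. (1978) Regression quantiles. \emph{Econometrica} 46, 33--50.

\bibitem{KX} Kong, E. and Xia, Y. (2014) An adaptive composite quantile approach to dimension reduction. \emph{The Annals of Statistics} 42, 1657--1688.

\bibitem{LH} Lee, C. E. and Hilafu, H. (2022) Quantile martingale difference divergence for dimension reduction. \emph{Statistica Sinica} 32, 65--87.

\bibitem{Lin} Lin, H., Pan, L., Lv, S. and Zhang, W. (2018) Efficient estimation and computation for the generalised additive models with unknown link function. \emph{Journal of Econometrics} 202, 230--244.

\bibitem{LLY} Luo, W., Li, B. and Yin, X. (2014) On efficient dimension reduction with respect to a statistical functional of interest. \emph{The Annals of Statistics} 42, 382--412.

\bibitem{LF} Lyu, Q. and Fu, X. (2022) Provable subspace identification under post-nonlinear mixtures. arXiv:2210.07532.

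\bibitem{MZ} Mai, Q. and Zou, H. (2015) Nonparametric variable transformation in sufficient dimension reduction. \emph{Technometrics} 57, 1--10.

\bibitem{S} Schick, A. (1986) On asymptotically efficient estimation in semiparametric models. \emph{The Annals of Statistics} 14, 1139--1151.

\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996) \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem{W} Wang, T., Guo, X., Zhu, L. and Xu, P. (2014) Transformed sufficient dimension reduction. \emph{Biometrika} 101, 815--829. Section numbers refer to arXiv:1401.0267.

\bibitem{WZ} Wang, T. and Zhu, L. (2018) Flexible dimension reduction in regression. \emph{Statistica Sinica} 28, 1009--1029.

\bibitem{Z} Zubizarreta, J. R. (2015) Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association} 110, 910--922.

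\end{thebibliography}
\end{document}
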